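\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{datamodel}{Data Model}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\calG}{\mathcal{G}}\newcommand{\calI}{\mathcal{I}}\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}\newcommand{\calV}{\mathcal{V}}\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}\newcommand{\calY}{\mathcal{Y}}\newcommand{\calZ}{\mathcal{Z}}

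\begin{document}
\title{Nearly Optimal Robust Subspace Recovery\\ for Arbitrary Data via Cell Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust subspace recovery asks for a subspace of least dimension that contains a prescribed number of $n$ given points. The guarantees of Innovation Search and of related outlier detectors rely on random data or on a large fraction of inliers. For arbitrary data, the best approximation ratio known to us is about $\sqrt n$, which is the limit for methods that only evaluate ranks. We give a randomized polynomial-time algorithm with ratio $O(n^{0.259})$ for every rational data matrix. Under the Hypergraph Dense versus Random conjecture, no exponent below $1/4$ is possible. We reach the exponent $1/4+\epsilon$ if the subspace may fall short by $o(\sqrt n)$ points. The algorithm attaches a group of points, called a cell, to each point, and searches for directions that are coherent with the cells of many inliers. The main step is to show that a bounded number of alternating projections finds such directions, even when each cell consists mostly of outliers. For data in general position in $\mathbb{R}^{M_1}$, the algorithm recovers an $r$-dimensional subspace exactly from about $r^{\tau}$ inliers that form about an $(r/M_1)^{\tau}$ fraction of the data, for fractional exponents such as $\tau=3/2$, $5/3$ and $7/4$.
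\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) fits a subspace to all the columns of a data matrix. Robust PCA with column-wise corruption, also called robust subspace recovery, fits a subspace to some of the columns and declares the rest to be outliers. Rahmani and Li~\cite{isearch} regard a point as an inlier when it shares a low dimensional structure with many other points. Their method, iSearch, is designed to work whatever the structure of the outliers may be. They analyze it for random inliers and for three random models of the outliers: unstructured, clustered, and linearly dependent.

This notion of an inlier involves no probability, and no list of models covers all outliers. It is therefore natural to ask what an efficient algorithm can guarantee under the following model alone.

\begin{datamodel}\label{dm}
The matrix $\bD$ has integer entries, $M_1$ rows, and at most $n$ columns. At least $n_i$ columns, the inliers, lie in an unknown subspace $\calU$ of dimension at most $r$.
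\end{datamodel}

\noindent
Rational data is covered by clearing denominators. The model allows inliers that are extremely ill conditioned, and outliers that are dependent, arbitrarily close to $\calU$, and far more numerous than the inliers. It does not make $\calU$ identifiable. The appropriate goal is a subspace that contains $n_i$ columns and has dimension at most $\beta r$, with the \emph{approximation ratio} $\beta$ as small as possible.

\textbf{Summary of Contributions:}
\begin{itemize}
\item We obtain $\beta=O(n^{0.259})$ in randomized polynomial time for every data matrix (Theorem~\ref{th:approx}). To our knowledge, this is the first exponent below $1/2$.
\item We show that an exponent below $1/4$ would refute the Hypergraph Dense versus Random conjecture of~\cite{cdm} (Theorem~\ref{th:hard}). Under that conjecture, the optimal exponent is thus determined to within $0.009$.
\item The algorithm rests on a procedure that finds a small linearly dependent set of columns (Theorem~\ref{th:core}). For data in general position, this procedure yields exact outlier detection and exact clustering (Theorem~\ref{th:exact}).
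\end{itemize}
The results concern noiseless data. The running times are polynomials of large degree, and we report no experiments.

\subsection{Notation}
The columns of $\bD$ are written $\bd_x$ and are identified with their indices. The rank of a set of columns is the dimension of its span. A \emph{circuit} is a minimal linearly dependent set. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\bH^{+}$ for the pseudoinverse. Throughout, $L=\lceil 6\log_2 n\rceil$. Polynomial time means polynomial in $n$ and in the bit length of $\bD$.

\section{Related Works}
A survey of robust subspace recovery is given in~\cite{overview}. Hardt and Moitra~\cite{hm} recover $\calU$ from data in general position when the inlier fraction exceeds $r/M_1$. They also prove that the worst-case problem is Small Set Expansion hard below this fraction. Tyler's M-estimator has a phase transition at the same point~\cite{lz}. Smaller fractions can be handled when the data is random. The method of~\cite{sc} uses uniformly distributed outliers, and list-decoding algorithms~\cite{ry,bk,dklpp} use Gaussian-like inliers. Bhaskara, Chen, Perreault and Vijayaraghavan~\cite{bcpv} reach the fraction $(r/M_1)^{\tau}$ for each \emph{integer} $\tau$ by taking tensor powers of about $M_1^{\tau}$ randomly perturbed points. These guarantees do not apply under Data Model~\ref{dm} alone.

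Since rank is submodular, one can apply the algorithm of Svitkina and Fleischer~\cite{sf}. It finds $n_i/2$ columns of rank $O(r\sqrt{n/\log n})$. They prove that this is optimal in the value oracle model, and their hard functions are rank functions of linear matroids. A better algorithm must therefore use the entries of $\bD$, and not only the ranks of its submatrices.

\subsection{Connection and Contrast to Innovation Search}
Innovation Pursuit~\cite{ipursuit} and iSearch~\cite{isearch} look for a direction that is aligned with a given point and has small total projection on the data. We also look for directions with small total projection, but we measure them against the spans of groups of points, and we do not use the $\ell_1$ program of those papers. A change of coordinates makes the total projection small for all directions at once. It is a one-sided version, for subspaces, of Forster's transform~\cite{forster,hm} and of Brascamp--Lieb scaling~\cite{ggow}. Our first groups are formed from inner products, the statistic used by Coherence Pursuit~\cite{cop}.

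\subsection{Connection and Contrast to the Log-Density Method}
If only coordinate subspaces are allowed, the problem becomes Minimum $k$-Union: choose a prescribed number of $n$ sets so that their union is smallest. Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{cdm} approximate it within $n^{1/4+\epsilon}$, using the log-density method of~\cite{bccfv}. That method alternates between enlarging neighborhoods and restricting to the sets that contain a guessed element of the optimal union. We borrow this plan.

The guess is the obstacle to using it here. A coordinate subspace is spanned by vectors from a known short list. For a general subspace, the required direction may be an unknown combination of very many inliers. Lemma~\ref{lm:dir} supplies a substitute that can be guessed. Its proof uses the Collatz--Wielandt argument for positive maps; see~\cite{ehk} for their spectral theory.

\section{Proposed Approach}
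The basic task is to find a dependent set of at most $R$ columns, for a given integer $R$. Any $R$ columns that include more than $r$ inliers will do. Algorithm~\ref{alg} shrinks a set of active columns while raising its proportion of inliers, until such a set is exposed.

\begin{definition}
A \emph{cell system} consists of a set $\calX$ of active columns and a set of columns $\calS_x$, the cell of $x$, for each $x\in\calX$. Cells may overlap and may contain inactive columns. The \emph{width} $N$ is the least positive integer such that each cell has at most $N$ members and each column lies in at most $N$ cells. The \emph{load} is
\[
w=N\max\{1,|\calX|/R\}.
\]
Given an invertible matrix $\bT$, let $\bP_x$ be the orthogonal projector onto the span of $\{\bT\bd_y:y\in\calS_x\}$. We say that $\bT$ \emph{balances} the system if every cell is linearly independent and
\begin{equation}\label{eq:bal}
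\textstyle\big\|\sum_{x\in\calX}\bP_x\big\|\le 8L^2w .
\end{equation}
\end{definition}

The algorithm has fixed parameters $\epsilon>0$ and integers $\ell\ge0$, $k\ge1$, $t\ge0$. They determine $m=\lceil4(\ell+t+1)/\epsilon\rceil$, $\gamma=r^{t/(kt+1)}$, and
\begin{equation}\label{eq:nutau}
\nu=\ell+1+\frac{t}{kt+1},\quad
\tau=\ell+1+\frac{t}{(2^k-1)t+1}.
\end{equation}

\begin{algorithm}[t]
\caption{Finding a Dependent Set by Cell Search}\label{alg}
\textbf{Input.} The matrix $\bD$ and positive integers $n_i$, $r$, $R$.

\smallbreak
\textbf{1. Preprocessing.} Keep a maximal independent set of rows, so that $M_1\le n$. Divide $\bD$ by an integer $\Delta\ge2$ of polynomial bit length so that all columns have norm at most $1$. Make each column active independently with probability $\min\{1,2\lceil n^{\epsilon}r^{\nu}\rceil/n_i\}$, and set $\calS_x=\{x\}$.

\smallbreak
\textbf{2. Search.} Apply Selection $\ell$ times. If $t\ge1$, apply Growth with $h=\lceil\gamma^j\rceil$ for $j=0,\dots,k-1$, and then apply Selection $t$ times.

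Before each operation, compute a balancing matrix by Lemma~\ref{lm:bal}. If this produces a dependent set, output it. If it fails, or if $N>R$, abandon the current branch.

\smallbreak
\emph{Selection.} For every nonzero product $\bC=\bP_{x_j}\cdots\bP_{x_1}$ with $0\le j<m$, open a branch. (The empty product is $\bI$.) In that branch, each $x\in\calX$ stays active, with its cell unchanged, independently with probability
\[
\pi_x=\|\bP_x\bC\|_F^2/\|\bC\|_F^2 .
\]

\emph{Growth.} Replace all the cells. Independently for all $x,y\in\calX$, put $y$ in the new cell of $x$ with probability
\[
\pi_{xy}=\min\{1,\tr(\bP_x\bP_y)/h\}.
\]

\textbf{3. Output.} In each branch, split $\calX$ into $\lceil|\calX|/R\rceil$ sets of size at most $R$. Output any one that is dependent.
\end{algorithm}

\subsection{An Illustrative Example}
Take $n=R^{3/2}$ and $n_i$ slightly larger than $r^{3/2}$, and ignore logarithms. A random set of $R$ columns contains about $r\sqrt{r/R}$ inliers, which is too few when $r\ll R$.

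One Growth step gives each column a cell of $\sqrt R$ columns. Because the inliers occupy only $r$ dimensions, the cell of a typical inlier contains $\sqrt r$ inliers. Now balance the new system. Every unit vector then has total squared coherence at most $R$ with the spans of the cells. On the other hand, the cells of the inliers place $r^{3/2}\cdot\sqrt r$ dimensions inside $\bT\calU$. Some unit vector therefore has total squared coherence slightly above $r$ with these cells. Selecting columns by this vector leaves $R$ columns with more than $r$ inliers among them.

It remains to find the vector. The inliers themselves need not work, since the inliers in a cell may be nearly parallel and may miss most directions of their own span. A random vector from the span of a cell need not work either, since most members of the cell are outliers. Selection instead projects successively onto the spans of a few cells. The number $1-\pi_x$ measures the innovation of the resulting directions with respect to the cell of $x$.

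\subsection{Building the Subspace}\label{sec:build}
In arbitrary data, a dependent set may have rank only one less than its size. We obtain denser sets through the standard linear representation of matroid union~\cite{oxley}.

Fix $\beta\ge1$, and suppose that $n_i'$ more columns are needed. If $n_i'\le\beta r$, take any $n_i'$ unused columns and stop. Otherwise put $K=\lfloor n_i'/(\beta r)\rfloor$. Replace each unused column $\bd_x$ by $\bd_x\otimes\ba_x$, where $\ba_x$ is uniform on $\{1,\dots,n4^n\}^K$. Run Algorithm~\ref{alg} on these vectors with inlier count $n_i'$, dimension $Kr$, and $R=n_i'$. Reduce its output to a circuit, add the corresponding columns of $\bD$ to the solution, and repeat. The result is the span of the chosen columns.

\section{Theoretical Studies}
We first state the guarantee for Algorithm~\ref{alg}. We then treat arbitrary data, data in general position, and the lower bound. Complete proofs are in the Appendix.

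\subsection{Finding a Small Dependent Set}
\begin{theorem}\label{th:core}
Fix $\ell,k,t,\epsilon$, and define $\nu,\tau$ by \eqref{eq:nutau}. Suppose that $\bD$ follows Data Model~\ref{dm} with $r\ge1$ and
\begin{equation}\label{eq:cond}
n_i\ \ge\ n^{\epsilon}\max\big\{r^{\nu},\ n\,(r/R)^{\tau}\big\}.
\end{equation}
Then repeated runs of Algorithm~\ref{alg} find a dependent set of at most $R$ columns in polynomial time, with probability at least $1-2^{-n}$. (For $n$ below a constant, exhaustive search is used.)
\end{theorem}

\noindent\textbf{Proof Sketch:} Suppose that the cells have $N$ members and that the cells of many inliers contain $h$ inliers. Selection keeps about an $N/R$ fraction of all active columns and, in some branch, about an $h/r$ fraction of those inliers. Growth increases $h$, so that later Selection steps discard fewer inliers. The exponents are chosen so that about $R$ columns and more than $r$ inliers remain.

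For $k=1$ we have $\nu=\tau$. If also $n=R^{\tau}$, then \eqref{eq:cond} asks that $\log_r n_i$ exceed $\log_R n$ by a small margin. This is the log-density threshold of~\cite{bccfv,cdm}, now for arbitrary vectors.

\subsection{Arbitrary Inliers and Outliers}
The following theorem is the main result.

\begin{theorem}\label{th:approx}
Let $\bD$ be any integer matrix with $n$ columns, and let $r$ be the least dimension of a subspace that contains $n_i$ of them. Given $\bD$ and $n_i$, one can find the following in polynomial time, with probability at least $0.99$.
\begin{enumerate}
\item[(a)] A subspace of dimension $O(n^{0.259}\,r)$ that contains at least $n_i$ columns.
\item[(b)] For any fixed $\epsilon>0$, a subspace of dimension $O(n^{1/4+\epsilon}\,r)$ that contains at least $n_i-n^{1/2-\epsilon}$ columns.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch:} A circuit of the lifted vectors has more than $K$ columns per dimension in the original data. Hence the procedure of Section~\ref{sec:build} uses $O(\beta r\log n)$ dimensions. Each choice of $(\ell,k,t)$ satisfies \eqref{eq:cond} for an interval of values of $\log_n n_i'$, and finitely many intervals cover all the cases.

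\subsection{Outlier Detection and Clustering in General Position}
Recovery is exact when the data has no accidental small dependencies.

\begin{assumption}\label{as:gp}
There are $r$-dimensional subspaces $\calU_1,\dots,\calU_q$, with $r\ge1$, such that each column lies in at most one of them, and every circuit of at most $R$ columns spans one of them.
\end{assumption}

\noindent
For $q=1$ and $R=M_1$, this is the general position condition of~\cite{hm}. It places no restriction on angles or on conditioning.

\begin{theorem}\label{th:exact}
Fix $\ell,k,t,\epsilon$, and suppose that Assumption~\ref{as:gp} holds with known $r$ and $R$. In polynomial time one can output a sublist of $\calU_1,\dots,\calU_q$ which, with probability at least $0.99$, includes every $\calU_j$ whose number of columns satisfies \eqref{eq:cond}.
\end{theorem}

\noindent
Take $R=M_1$ and ignore the factor $n^{\epsilon}$. The choice $(\ell,k,t)=(0,1,1)$ tolerates the inlier fraction $(r/M_1)^{3/2}$ with $r^{3/2}$ inliers. For comparison, the tensor squares of generic inliers, as used in~\cite{bcpv}, have no linear dependence until there are about $r^2/2$ of them. The choice $(0,k,1)$ tolerates the fraction $(r/M_1)^{1+2^{-k}}$ with $r^{1+1/(k+1)}$ inliers.

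\subsection{A Lower Bound}
It is shown in~\cite{cdm} that, under the hypergraph extension of the Dense versus Random conjecture, Minimum $k$-Union on $n$ sets has no polynomial-time approximation within $n^{1/4-\epsilon}$ for any $\epsilon>0$. We take the conjecture to include randomized algorithms.

\begin{theorem}\label{th:hard}
Suppose that a randomized polynomial-time algorithm approximates robust subspace recovery within $\beta$ on at most $n$ columns. Then Minimum $k$-Union on $n$ sets can be approximated within $O(\beta\log^2n)$ in randomized polynomial time. Under the conjecture, the exponent in Theorem~\ref{th:approx}(a) therefore cannot be lowered below $1/4$.
\end{theorem}

\noindent\textbf{Proof Sketch:} Each set is replaced by a generic vector supported on it. Sampling the universe first makes the optimal union small enough for rank and union size to be comparable.

\section{Conclusion}
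Robust subspace recovery can be approximated within $O(n^{0.259})$ with no assumption on the data. Under the conjecture of~\cite{cdm}, this exponent is within $0.009$ of the best possible. We have not closed that gap. It arises because repeated Growth steps dilute the cells, which makes $\tau$ smaller than $\nu$ for $k\ge2$. If Theorem~\ref{th:core} held with $\tau=\nu=2+1/j$ for every positive integer $j$, our proof would give the ratio $n^{1/4+\epsilon}$. An extension to noisy inliers is also open.

\bigskip
\noindent\textbf{Appendix}

\section{Proofs of the Main Results}
We use two Chernoff bounds~\cite{mu}. If $Z$ is a sum of independent indicators with mean $\mu$, and $s\ge6\mu$, then
\begin{equation}\label{eq:ch}
\mathbb{P}[Z\ge s]\le2^{-s},\qquad \mathbb{P}[Z\le\mu/2]\le e^{-\mu/8}.
\end{equation}

For real $g>0$ and an integer $h\ge1$, call a cell system \emph{$(g,h)$-rich} if at least $g$ active inliers each have at least $h$ inliers in their cell. The next four lemmas refer to the preprocessed data. They are proved in Section~\ref{sec:inter}.

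\begin{lemma}[Balancing]\label{lm:bal}
There is a polynomial-time procedure which, given a cell system of width $N\le R$, returns with probability at least $1-e^{-n/2}$ either a dependent set of at most $R$ columns or a rational matrix that balances the system.
\end{lemma}

\begin{lemma}[Direction search]\label{lm:dir}
Let $\bP_x$, $x\in\calG$, be a nonempty family of orthogonal projectors in dimension at most $n$. Suppose that the range of each $\bP_x$ contains an $h$-dimensional subspace $\calW_x$ of a common subspace $\calV$, where $h\ge1$ and $\dim\calV\le r$. Then for each $m\ge1$, some nonzero product $\bC$ of fewer than $m$ of these projectors satisfies
\[
\sum_{x\in\calG}\|\bP_x\bC\|_F^2\ \ge\ n^{-1/m}\,\frac{|\calG|h}{r}\,\|\bC\|_F^2 .
\]
\end{lemma}

\begin{lemma}[Selection]\label{lm:sel}
Suppose that a balanced system of load $w$ is $(g,h)$-rich and that $gh/r\ge16Ln^{1/m}$. Then Selection has a branch in which, with probability $1-O(n^{-5})$, at most $48L^2w$ columns stay active and the system is $\big(gh/(2rn^{1/m}),\,h\big)$-rich.
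\end{lemma}

\begin{lemma}[Growth]\label{lm:gro}
Suppose that a balanced system of width $N$ and load $w$ is $(g,h)$-rich and that $gh/r\ge32L$. After Growth with threshold $h$, with probability $1-O(n^{-5})$, the width is at most $48L^2wN/h$ and the system is $\big(g/2,\lceil gh/(4r)\rceil\big)$-rich.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:core}}
There are $n^{O(m(\ell+t))}$ branches, and each takes polynomial time. Every output is a dependent set of at most $R$ columns. It is thus enough to show that one run succeeds with probability $1-o(1)$. We may assume that no call to Lemma~\ref{lm:bal} returns a dependent set, since the run would then have succeeded.

Put $\rho=(R/r)^{t/((2^k-1)t+1)}$. From \eqref{eq:cond} and $n_i\le n$ we get $R/r\ge n^{\epsilon/\tau}$. In particular $\gamma,\rho\ge1$. The definitions give
\begin{equation}\label{eq:id1}
r^{\nu}=r^{\ell+1}\gamma,\qquad r^{\nu}(R/r)^{\tau}=R^{\ell+1}\gamma\rho ,
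\end{equation}
and, for $t\ge1$,
\begin{equation}\label{eq:id2}
\gamma^k/r=\gamma^{-1/t},\qquad \gamma^k\rho^{2^k-1}/R=(\gamma\rho)^{-1/t}.
\end{equation}

We follow the branches given by Lemma~\ref{lm:sel}. The three rows below describe the system after $j$ of the first $\ell$ Selections, after $j$ of the $k$ Growth steps, and after $j$ of the last $t$ Selections. If $t=0$, only the first row occurs.
\[
\begin{array}{cccc}
\bar X&\bar N&\bar g&h\\ \hline
R^{\ell+1-j}\gamma\rho&1&r^{\ell+1-j}\gamma&1\\
R\gamma\rho&\gamma^j\rho^{2^j-1}&r\gamma&\lceil\gamma^j\rceil\\
R(\gamma\rho)^{1-j/t}&\gamma^k\rho^{2^k-1}&r\gamma^{1-j/t}&\lceil\gamma^k\rceil
\end{array}
\]
We claim that, after $s$ operations in total,
\[
|\calX|\le L^{O(1)}\bar X,\qquad N\le L^{O(1)}\bar N,
\]
and the system is $(g,h)$-rich with $g=2^{-s}n^{\epsilon-s'/m}\,\bar g$. Here $s'$ is the number of Selections made so far.

We first check that the claim permits the next application of the lemmas when $n$ is large. The choice of $m$ gives $g\ge n^{\epsilon/2}\bar g$ and $n^{1/m}\le n^{\epsilon/4}$. Every entry $\bar g$ is at least $r$, so $gh/r\ge n^{\epsilon/2}$, as Lemmas~\ref{lm:sel} and~\ref{lm:gro} require. Since $\gamma^k\le r$,
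\[
\bar N\le R\,(R/r)^{-1/((2^k-1)t+1)}\le R\,n^{-\Omega(1)},
\]
so $N\le R$, as Lemma~\ref{lm:bal} requires. Finally, every entry $\bar X$ is at least $R$, so $w\le L^{O(1)}\bar N\bar X/R$.

\emph{Initial system.} By \eqref{eq:cond}, the expected number of active columns is at most $4n^{1+\epsilon}r^{\nu}/n_i\le4r^{\nu}(R/r)^{\tau}$. Either all inliers are active, or the expected number of active inliers is at least $2n^{\epsilon}r^{\nu}$. By \eqref{eq:ch} and \eqref{eq:id1}, the claim holds for $s=0$ with probability $1-o(1)$.

\emph{Selection.} The width does not increase. By Lemma~\ref{lm:sel}, we may multiply $\bar X$ by $\bar N/R$ and $\bar g$ by $h/r$. In the first row these factors are $1/R$ and $1/r$. In the third row, by \eqref{eq:id2}, they are $(\gamma\rho)^{-1/t}$ and at least $\gamma^{-1/t}$. This gives the next entries in both rows.

\emph{Growth.} The active set does not change. By Lemma~\ref{lm:gro}, the new width is at most $L^{O(1)}$ times
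\[
\gamma\rho\,\big(\gamma^j\rho^{2^j-1}\big)^2/\gamma^j=\gamma^{j+1}\rho^{2^{j+1}-1}.
\]
The parameter $g$ is halved, and $gh/(4r)\ge n^{\epsilon/2}\gamma^{j+1}/4\ge\lceil\gamma^{j+1}\rceil$. This proves the claim, with total failure probability $o(1)$.

At the end $\bar X=R$ and $\bar g=r$. Step 3 splits $\calX$ into $L^{O(1)}$ sets, which together contain at least $n^{\epsilon/2}r$ inliers. One of them contains more than $r$ inliers and is dependent. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:approx}}
The case $r=0$ is trivial. We try every $r\ge1$ and keep the valid output of least dimension, so we may assume that $r$ is known. Run the procedure of Section~\ref{sec:build} with $\beta=n^{b+\delta}$, where $b>1/4$ and $\delta>0$ are constants chosen below.

\emph{The lift.} By Edmonds' theorem~\cite{ed65}, a set $\calY$ of columns splits into $K$ independent sets if and only if $|\calZ|\le K\rank(\calZ)$ for all $\calZ\subseteq\calY$. Given such a splitting, take $\ba_x$ to be the $j$th coordinate vector on the $j$th part. The vectors $\bd_x\otimes\ba_x$, $x\in\calY$, are then independent. So one of their maximal minors is a nonzero polynomial of degree at most $n$ in the entries of the $\ba_x$. By the Schwartz--Zippel lemma and a union bound, with probability at least $1-2^{-n}$ the random lift of every such $\calY$ is independent.

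Conversely, the lift of $\calZ$ has rank at most $K\rank(\calZ)$. A lifted circuit $\calY$ must contain a set $\calZ$ with $|\calZ|>K\rank(\calZ)$. The lift of this set is dependent, so $\calZ=\calY$. Therefore
\[
\rank(\calY)<|\calY|/K\le2\beta r\,|\calY|/n_i' .
\]
Each round lowers $n_i'$ by $|\calY|\le n_i'$, so the ratios $|\calY|/n_i'$ sum to at most $1+\ln n$. The last step adds at most $\beta r$ dimensions. The final dimension is $O(\beta r\log n)$.

\emph{The condition for one round.} Write $n_i'=n^{c}$, where $b<c\le1$. At least $n_i'$ inliers are unused. Their lifts lie in $\calU\otimes\mathbb{R}^K$, whose dimension is at most $Kr\le n^{c-b-\delta}$. Since $\nu,\tau\ge1$ and $R=n^c$, condition \eqref{eq:cond} holds with $\delta$ in place of $\epsilon$ whenever
\begin{equation}\label{eq:int}
1-\tau b\ \le\ c\ \le\ \frac{\nu b}{\nu-1}.
\end{equation}
There is no upper restriction when $\nu=1$. We show that finitely many triples $(\ell,k,t)$ cover the required values of $c$.

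\emph{The range $c\ge1-2b$.} For the triple $(0,1,t)$ we have $\nu=\tau=2-1/(t+1)$. Since $b>1/4$, the interval \eqref{eq:int} contains
\[
\Big[\tfrac12+\tfrac1{4(t+1)},\ \tfrac12+\tfrac1{4t}\Big],
\]
read as $[3/4,\infty)$ for $t=0$. The triple $(1,1,0)$ gives $[1-2b,2b]$, which is a neighborhood of $1/2$. Finitely many of these intervals cover $[1-2b,1]$.

For part (b), take $b=1/4+\epsilon/2$ and $\delta=\epsilon/4$, and stop as soon as $n_i'<n^{1-2b}=n^{1/2-\epsilon}$.

\emph{The range $b<c<1-2b$.} For part (a), take $b=80/309$, so that $1/b=4-11/80$. For $k\ge1$, the triple $(1,k,1)$ gives the interval
\[
J_k=\Big[\,1-(2+2^{-k})b,\ \big(2-\tfrac1{k+2}\big)b\,\Big].
\]
The triple $(2,1,0)$ gives $[1-3b,3b/2]$, which is $J_0$. The left end of $J_0$ is below $b$. The right end of $J_6$ is above $1-2b$, because $1/8<11/80$. The left end of $J_{k+1}$ is at most the right end of $J_k$ exactly when
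\[
\tfrac1{k+2}-2^{-k-1}\le\tfrac{11}{80}.
\]
For $k=0,\dots,5$ the left side equals $0$, $\frac1{12}$, $\frac18$, $\frac{11}{80}$, $\frac{13}{96}$, $\frac{57}{448}$, and the inequality holds in each case. Hence $J_0,\dots,J_6$ cover the range. Since $80/309<0.259$, we can choose $\delta$ with $b+\delta<0.259$.

In both parts there are at most $n$ rounds, and each fails with probability at most $2^{1-n}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:exact}}
Apply Theorem~\ref{th:core} with $n_i$ equal to the ceiling of the right side of \eqref{eq:cond}. If a dependent set is found, reduce it to a circuit. By Assumption~\ref{as:gp}, the circuit spans some $\calU_j$. Output this subspace, delete its columns, and repeat until nothing is found. Deletion preserves the assumption and removes no column from another $\calU_{j'}$. As long as a subspace satisfying \eqref{eq:cond} remains, the round succeeds with probability at least $1-2^{-n}$. There are at most $n$ such rounds. \hfill$\square$

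\subsection{Proof of Theorem~\ref{th:hard}}
Guess the optimal union size $\omega$. We may assume $\omega\ge1$. Suppose that $s$ more sets are needed. Then some $s$ unused sets have a union of size at most $\omega$. It suffices to find between $s/2$ and $s$ unused sets whose union has size at most $64\beta\omega L$, because $O(\log n)$ such rounds finish the task.

Keep each element of the universe independently with probability $p=\min\{1,s/(4\beta\omega)\}$. For each unused set, form a vector whose entries are uniform in $\{1,\dots,n4^n\}$ on the kept elements of the set, and zero elsewhere. With probability at least $1-2^{-n}$, the rank of every subfamily equals the size of a maximum matching between its sets and their kept elements~\cite{ed67}.

By Markov's inequality, with probability at least $1/2$ the union of the $s$ sets above keeps at most $2p\omega$ elements. The assumed algorithm then yields $s$ vectors of rank at most $2\beta p\omega\le s/2$. By K\"onig's theorem, we can compute a subfamily $\calY$ of them for which
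\[
(s-|\calY|)+\#\{\text{kept elements covered by }\calY\}\le2\beta p\omega .
\]
Thus $|\calY|\ge s/2$. If $p=1$, its union has size at most $2\beta\omega$.

If $p<1$, a union of more than $64\beta\omega L$ elements keeps at least $16sL$ of them in expectation. By \eqref{eq:ch}, it keeps at most $s$ with probability at most $e^{-2sL}$. There are at most $(n+1)^s$ families of at most $s$ sets, so with probability $1-o(1)$ this happens to none of them. The union of $\calY$ then has size at most $64\beta\omega L$. A round succeeds with constant probability, and it can be checked and repeated. \hfill$\square$

\section{Proofs of the Intermediate Results}\label{sec:inter}

\noindent\textbf{Proof of Lemma~\ref{lm:bal}}\\
If some cell is dependent, return it. If $R<LN$, then $\|\sum_x\bP_x\|\le|\calX|\le wR/N<Lw$, and $\bT=\bI$ balances the system. Assume now that all cells are independent and that $R\ge LN$.

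\emph{A random test.} Choose each active column independently with probability $p=1/(Lw)$, and let $\calI$ be the union of the chosen cells. If $|\calI|\le R$ and $\calI$ is dependent, return $\calI$. Repeat the test $n^2$ times. If one test returns a set with probability at least $1/(2n)$, the lemma follows. Assume that it does not.

The expected number of chosen cells is at most $R/(LN)$. By \eqref{eq:ch} with $s=R/N\ge L$, we have $|\calI|\le R$ except with probability $2^{-L}$. Likewise, a given column lies in more than $L$ chosen cells with probability at most $2^{-L}$. Call the sample \emph{good} if $\calI$ is independent and no column lies in more than $L$ chosen cells. It fails to be good with probability at most $1/(2n)+(n+1)2^{-L}\le1/n$.

\emph{A volume inequality.} Let $\bT$ be any invertible matrix with $\|\bT\|\le1$. Let $v_{\bT}(\calS)$ be the Gram determinant of $\{\bT\bd_y:y\in\calS\}$, and put $\theta=(\det\bT)^2\Delta^{-2n}\le1$. Every independent set $\calS$ satisfies
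\[
1\ \ge\ v_{\bT}(\calS)\ \ge\ (\det\bT)^2\,v_{\bI}(\calS)\ \ge\ \theta .
\]
The first inequality is Hadamard's. The second follows from eigenvalue interlacing, since all singular values of $\bT$ are at most $1$. The third holds because independent integer vectors have Gram determinant at least $1$.

Order the columns. Then $v_{\bT}(\calS)$ is the product, over $y\in\calS$, of the squared distance from $\bT\bd_y$ to the span of the images of the earlier members of $\calS$. Each factor is at most $1$, and it can only decrease when $\calS$ is enlarged. For a good sample, the product of $v_{\bT}(\calS_x)$ over the chosen $x$ is therefore at least $v_{\bT}(\calI)^L\ge\theta^L$. For every sample it is at least $\theta^n$. Taking logarithms and expectations gives $p\sum_x\ln v_{\bT}(\calS_x)\ge(L+1)\ln\theta$. With $\Lambda=2L^2w\ge(L+1)/p$, we obtain
\begin{equation}\label{eq:vol}
\sum_{x\in\calX}\ln v_{\bT}(\calS_x)\ \ge\ \Lambda\ln\big((\det\bT)^2\Delta^{-2n}\big).
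\end{equation}

\emph{The iteration.} Start with $\bT=\bI$. While $\|\sum_x\bP_x\|>4\Lambda$, choose a unit vector $\bc$ with $\sum_x\|\bP_x\bc\|^2\ge3\Lambda$, and replace $\bT$ by $(\bI-\frac12\bc\bc^T)\bT$. This keeps $\|\bT\|\le1$. It multiplies $(\det\bT)^2$ by $1/4$ and $v_{\bT}(\calS_x)$ by $1-\frac34\|\bP_x\bc\|^2$. After $j$ steps, \eqref{eq:vol} gives
\[
-\tfrac94\Lambda j\ \ge\ -\Lambda\,(j\ln4+2n\ln\Delta).
\]
Hence $j\le3n\ln\Delta$. The procedure reports failure if this bound is exceeded, which cannot happen under the present assumptions. When the loop ends, \eqref{eq:bal} holds.

We may take $\bc$ proportional to an integer vector with entries of $O(\log n)$ bits, obtained by rounding an approximate top eigenvector. Then $\bc\bc^T$ is rational, and $\bT$ and all the $\bP_x$ have polynomial bit length. \hfill$\square$

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:dir}}\\
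Define $\Phi(\bY)=\sum_{x\in\calG}\bP_x\bY\bP_x$. Then $\Phi^j(\bI)$ is the sum of $\bC\bC^T$ over all products $\bC$ of length $j$. Hence
\[
z_j:=\tr\Phi^j(\bI)=\textstyle\sum_{\bC}\|\bC\|_F^2>0 .
\]
Put $\mu=z_m^{1/m}$, so that $\Phi^m(\bI)\preceq\mu^m\bI$. The matrix $\bY=\sum_{j=0}^{m-1}\mu^{-j}\Phi^j(\bI)$ is positive definite, and
\[
\Phi(\bY)=\mu\big(\bY-\bI+\mu^{-m}\Phi^m(\bI)\big)\preceq\mu\bY .
\]

Let $\bQ_x$ be the orthogonal projector onto $\bY^{-1/2}\calW_x$, and put $\bZ_x=\bY^{1/2}\bQ_x\bY^{1/2}$. Then $\bZ_x\preceq\bY$, and the range of $\bZ_x$ is $\calW_x$. Since $\bP_x$ fixes $\calW_x$,
\[
\bP_x\bY\bP_x\succeq\bP_x\bZ_x\bP_x=\bZ_x .
\]
Summing over $x$ gives $\sum_x\bZ_x\preceq\mu\bY$, that is, $\sum_x\bQ_x\preceq\mu\bI$. The matrix $\sum_x\bQ_x$ has trace $|\calG|h$. Its range lies in $\bY^{-1/2}\calV$, so its rank is at most $r$. Therefore $\mu\ge|\calG|h/r$.

Since $z_0\le n$, we have $z_m/z_0\ge\mu^m/n$. Some $j<m$ thus satisfies $z_{j+1}\ge\mu n^{-1/m}z_j$. Finally, $z_{j+1}=\sum_{\bC}\sum_x\|\bP_x\bC\|_F^2$, where $\bC$ ranges over the products of length $j$. At least one nonzero product satisfies the claim. \hfill$\square$

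\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:sel}}\\
Let $\calG$ be the set of active inliers whose cells contain at least $h$ inliers, so $|\calG|\ge g$. For $x\in\calG$, let $\calW_x$ be spanned by the images under $\bT$ of $h$ inliers of $\calS_x$. The cells are independent, so $\calW_x$ is an $h$-dimensional subspace of $\bT\calU$. It lies in the range of $\bP_x$.

Take the branch of the product $\bC$ given by Lemma~\ref{lm:dir}. Then
\[
\sum_{x\in\calG}\pi_x\ge\frac{gh}{rn^{1/m}}\ge16L,\qquad
\sum_{x\in\calX}\pi_x\le8L^2w ,
\]
where the second bound follows from \eqref{eq:bal}. Both conclusions now follow from \eqref{eq:ch}, since the surviving columns keep their cells. \hfill$\square$

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:gro}}\\
By \eqref{eq:bal} and $\tr\bP_x\le N$, we have $\sum_y\pi_{xy}\le8L^2wN/h$. Since $\pi_{xy}=\pi_{yx}$, this bounds both the expected size of a new cell and the expected number of new cells that contain a given column. Richness implies $N\ge h$, so $48L^2wN/h\ge L$. The bound on the width follows from \eqref{eq:ch} and a union bound.

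Define $\calG$ and $\calW_x$ as in the preceding proof. Let $\bQ_x$ be the orthogonal projector onto $\calW_x$, and put $\bH=\sum_{x\in\calG}\bQ_x$. For $x,y\in\calG$, the number $\tr(\bQ_x\bQ_y)$ is at most $h$ and at most $\tr(\bP_x\bP_y)$. Hence $\pi_{xy}\ge\tr(\bQ_x\bQ_y)/h$, and
\[
\sum_{y\in\calG}\pi_{xy}\ \ge\ \frac{\tr(\bQ_x\bH)}{h}\ \ge\ \frac{h}{\tr(\bQ_x\bH^{+})}.
\]
The last step is the Cauchy--Schwarz inequality, which applies because $\calW_x$ lies in the range of $\bH$.

Now $\sum_{x\in\calG}\tr(\bQ_x\bH^{+})=\rank\bH\le r$. So at least half of the $x\in\calG$ satisfy $\tr(\bQ_x\bH^{+})\le2r/|\calG|$. For each such $x$, the expected number of inliers in its new cell is at least $gh/(2r)\ge16L$. By \eqref{eq:ch} and a union bound, all these cells contain at least $gh/(4r)$ inliers with probability $1-O(n^{-5})$. \hfill$\square$

\end{document}
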